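\documentclass[twocolumn,nameyear]{autart}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\Pcal}{{\mathcal P}}
\newcommand{\Rcal}{{\mathcal R}}
\newcommand{\Ecal}{{\mathcal E}}
\newcommand{\Lcal}{{\mathcal L}}
\newcommand{\Bcal}{{\mathcal B}}
\newcommand{\Gcal}{{\mathcal G}}
\newcommand{\Ycal}{{\mathcal Y}}
\newcommand{\nom}{\mathrm{nom}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textit{#1.} }{\hfill$\square$}

\begin{document}
\begin{frontmatter}

\title{Exact Conditions for Robust Stabilization by Periodic \\ Bandwidth Schedules in Linear Disturbance Observers}
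\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Disturbance observer, Robust stability, Periodic control, Non-minimum-phase systems
\end{keyword}

\begin{abstract}
The set of admissible Q-filter time constants $\tau$ of a linear disturbance observer (DOB) can be empty for every filter shape. This paper determines when robust stability can be obtained by varying $\tau$ periodically. We consider a single Q-filter driven by the DOB residual, and an interval family of coprime, strictly proper single-input single-output plants of fixed degrees that contains the nominal model. A filter with a robustly stabilizing schedule exists if and only if the nominal model is minimum-phase, the nominal loop is stable, and no plant has a zero at the origin or at a closed-right-half-plane pole of the outer-loop controller. The nonnominal plants need not be minimum-phase, and two values of $\tau$ suffice. When the high-frequency gain is known, the least filter order that suffices for all such families of relative degree $\nu$ is $\nu+1$ for $\nu\le3$ and $\nu$ for $\nu\ge4$. An example gives a family that no linear time-invariant controller stabilizes, but that is stabilized by a second-order filter alternating between two inadmissible bandwidths.
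\end{abstract}

\end{frontmatter}

\section{Introduction}

The main tuning parameter of a disturbance observer (DOB) is the time constant $\tau$ of its Q-filter. The small-$\tau$ theory of \citet{ShimJo09} relies on minimum-phase plants, and right-half-plane zeros and poles bound the bandwidth from opposite sides \citep{Sariyildiz18}. For interval families that may have non-minimum-phase members, \citet{ChangKim26} computed the whole set $\Rcal$ of robustly stabilizing time constants, and \citet{KimChen26} optimized performance over it. These results offer no design when $\Rcal$ is empty. We ask whether inadmissible bandwidths can then be alternated to give a robustly stable loop.

Periodic controllers are known to have advantages for simultaneous stabilization \citep{KPT85,Kabamba87}. The closest results are those of \citet{LuoMiller02} and \citet{Miller06}, who handle compact sets of controllable and observable plants by probing and by polynomial approximation in the plant parameters. Those designs are free to schedule the whole controller. In a DOB, only one positive scalar varies, and it merely changes the speed at which a fixed stable filter runs. Moreover, the system seen by the filter has zero transfer function at the nominal plant, so the family to be stabilized is never minimal.

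This paper shows that, for a suitable filter, scheduling $\tau$ removes every obstruction except those caused by modes that no filter can move (Theorem~\ref{thm:main}). In particular, the minimum-phase requirement disappears for all nonnominal plants. For a known high-frequency gain, we also find the exact worst-case filter order, which does not depend on the plant order or on the size of the uncertainty (Theorem~\ref{thm:order}). Besides Miller's approximation idea, the proofs use generalized holds \citep{Kabamba87}, Lie saturation \citep{JK81}, and the generation of parameter dependence by Lie brackets \citep{LiKhaneja09}.

\section{Problem Formulation}\label{sec:problem}

We adopt the plant class of \citet{ChangKim26}. The family $\Pcal$ consists of the plants $P=N/D$ whose coefficients lie in given compact intervals. For every member, $N$ and $D$ are coprime, $\deg D=n$, and $\deg N=n-\nu$, where $1\le\nu\le n$. We identify $\Pcal$ with its coefficient box. A nominal model $P_\nom=N_\nom/D_\nom\in\Pcal$ and a proper controller $C=N_C/D_C$ in coprime form are given.

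A \emph{Q-filter} is a real rational function $Q=N_Q/D_Q$ in coprime form with $D_Q$ Hurwitz, $Q(0)=1$, and relative degree at least $\nu$. Its \emph{order} is $\deg D_Q$. With a minimal realization $(A_Q,B_Q,C_Q)$ of $Q$, a reference $r$, and a disturbance $d$, the closed loop is
\begin{equation}\label{eq:loop}
\begin{aligned}
y&=P(u+d), & u&=C(r-y)-\hat d,\\
\tau(t)\dot x&=A_Qx+B_Qe, & \hat d&=C_Qx,
\end{aligned}
\end{equation}
where $e:=P_\nom^{-1}y-u$ is the residual. Its state consists of $x$ and the states of minimal realizations of $P$, $C$, and the strictly proper part of $P_\nom^{-1}$.

A \emph{schedule} is a periodic, piecewise continuous function $\tau(t)$ with values in a compact subset of $(0,\infty)$. It is \emph{admissible} if \eqref{eq:loop} with $r=d=0$ is exponentially stable for every $P\in\Pcal$. A schedule depends neither on $P$ nor on measurements.

\begin{remark}\label{rem:impl}
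A smooth schedule can be implemented without differentiating $y$. Let $\sum_{j=0}^\nu\pi_js^j$ be the polynomial part of $P_\nom^{-1}$. Set $L_\nu:=0$ and
\[
L_{j-1}:=\tau^{-1}(A_QL_j+\pi_jB_Q)-\dot L_j,\quad j=\nu,\ldots,1.
\]
The equation for $\tilde x:=x-\sum_{j<\nu}L_jy^{(j)}$ then contains no derivative of $y$. Since $L_j$ lies in the span of $B_Q,\ldots,A_Q^{\nu-1-j}B_Q$, we have $C_QL_j=0$ for $j\ge1$, so that $\hat d=C_Q(\tilde x+L_0y)$. For $j<\nu$, $y^{(j)}$ is linear in the plant state. Hence this is a periodic change of coordinates, and it preserves exponential stability.
\end{remark}

Let $\chi:=DD_C+NN_C$, let $\chi_\nom$ be its nominal value, and define
\[
a:=N_\nom\chi,\quad b:=N\chi_\nom,\quad
\gamma:=\lim_{s\to\infty}\frac{P(s)}{P_\nom(s)}.
\]
Both $a$ and $b$ have degree $q:=2n-\nu+\deg D_C$, and $b/a\to\gamma$ as $s\to\infty$. Since $\Pcal$ is connected, $\gamma>0$. For constant $\tau$, the characteristic polynomial of \eqref{eq:loop} is, up to a constant factor,
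\begin{equation}\label{eq:delta}
\delta(s)=a(s)D_Q(\tau s)+\big(b(s)-a(s)\big)N_Q(\tau s).
\end{equation}
This is the polynomial studied by \citet{ChangKim26}, so their set $\Rcal$ consists of the constant admissible schedules.

We call $Q$ \emph{fast-stable} if $D_Q+(\gamma-1)N_Q$ is Hurwitz for all $P\in\Pcal$. This is the filter condition in \citet[Theorem~3]{ShimJo09}. It holds for every Q-filter if $\gamma\equiv1$. In general, it holds for $\epsilon/(s(s+1)^{\nu-1}+\epsilon)$ with small $\epsilon>0$.

\begin{problem}
Characterize the data $(\Pcal,P_\nom,C)$ for which some Q-filter has an admissible schedule. When $\gamma\equiv1$, find the least filter order that always suffices.
\end{problem}

\section{Main Result}\label{sec:main}

We will show that the following two conditions are necessary and sufficient.
\begin{enumerate}
\item[(C1)] The polynomial $N_\nom\chi_\nom$ is Hurwitz.
\item[(C2)] For every $P\in\Pcal$, $N(s)$ and $sD_C(s)$ have no common root with $\re s\ge0$.
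\end{enumerate}
We first express the scheduled loop through a step response of the filter. We then reduce stabilization to finitely many interpolation conditions on this response, and finally determine the least order. Limits of functions of $P$ are always uniform on $\Pcal$, and $c$ denotes positive constants independent of $P$.

\subsection{Reformulation of the Scheduled Loop}

Let $\bar a$ and $\bar b$ be the monic multiples of $a$ and $b$. Let $(F,G,H)$ be the $q$-dimensional controllable canonical realization of $\gamma(\bar a-\bar b)/\bar b$, formed without cancellation, and set
\[
h:=HF,\quad \lambda:=HG,\quad A_\gamma:=A_Q-(\gamma-1)B_QC_Q.
\]
All of these depend continuously on $P$. If $Q$ is fast-stable, then $A_\gamma$ is Hurwitz, and we define
\[
S_\gamma(\theta):=C_Qe^{A_\gamma\theta}A_\gamma^{-1}B_Q,\qquad\theta\ge0.
\]
This is the step response of $Q/(1+(\gamma-1)Q)$ minus its final value $1/\gamma$. In particular, $S_\gamma(0)=-1/\gamma$.

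\begin{lemma}\label{lem:form}
\begin{enumerate}
\item[(i)] If $a$ and $b$ have a common root with $\re s\ge0$ for some $P\in\Pcal$, then no schedule is admissible.
\item[(ii)] If $Q$ is fast-stable, then a schedule is admissible if and only if, for all $P\in\Pcal$, the system
\begin{equation}\label{eq:form}
\begin{aligned}
\dot\xi&=F\xi+Gv, & v&=C_Qz,\\
\dot z&=\tau^{-1}A_\gamma z+A_\gamma^{-1}B_Qw, & w&=h\xi+\lambda v
\end{aligned}
\end{equation}
is exponentially stable.
\item[(iii)] Under (C1) and (C2), the pair $(h,F)$ is detectable for all $P\in\Pcal$.
\end{enumerate}
\end{lemma}
\begin{proof}
With $r=d=0$ and the filter removed, \eqref{eq:loop} is a time-invariant system from $\hat d$ to $e$ with characteristic polynomial $\bar a$ and transfer function
\[
-\frac{P/P_\nom-1}{1+PC}=1-\frac ba.
\]
Its Kalman decomposition makes the closed loop block triangular. One diagonal block is the minimal part in feedback with the filter. The others are constant and carry the hidden modes. Every common root of $a$ and $b$ is a hidden mode, which proves (i).

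The same decomposition shows that stability is unchanged if we substitute another realization with the same characteristic polynomial and transfer function. One such realization is
\[
\dot\xi=F\xi+G(\hat d-H\xi/\gamma),\quad e=H\xi-(\gamma-1)\hat d.
\]
With it, $\tau\dot x=A_\gamma x+B_QH\xi$. For $z:=x+A_\gamma^{-1}B_QH\xi$, we obtain $C_Qz=\hat d-H\xi/\gamma$ and $H\dot\xi=w$. This gives \eqref{eq:form} and proves (ii).

For (iii), let $s_0$ be an eigenvalue of $F$ with $\re s_0\ge0$. Then $b(s_0)=0$, so $N(s_0)=0$ by (C1). Coprimeness, (C1), and (C2) give
\[
s_0a(s_0)=s_0N_\nom(s_0)D(s_0)D_C(s_0)\ne0.
\]
The eigenspace is spanned by $(1,s_0,\ldots,s_0^{q-1})^\top$, and $h$ maps this vector to $\gamma s_0\bar a(s_0)\ne0$.
\end{proof}

If $z(0)=0$ in \eqref{eq:form}, then
\begin{equation}\label{eq:kernel}
v(t)=\int_0^tS_\gamma\big(\Theta(t)-\Theta(t')\big)w(t')\,dt',\quad \dot\Theta=\frac1\tau.
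\end{equation}
Thus a schedule selects the values of $S_\gamma$ that act as feedback gains. A large $\tau$ nearly stops the clock $\Theta$, and a small $\tau$ advances it almost instantly.

\subsection{Construction of Admissible Schedules}

We begin with an idealized feedback that has one scalar memory $\rho$. For $k>0$, a \emph{$k$-cycle} consists of times $0<t_0<t_1$ and a piecewise constant signal $\sigma:[0,t_1]\to\{-1,1\}$, all independent of $P$. It acts through
\begin{equation}\label{eq:cycle}
\begin{aligned}
\dot\xi&=F\xi+\sigma G\rho, & \dot\rho&=-\sigma h\xi-\lambda\rho,\\
\rho(0)&=0, & \rho(t_0^+)&=k\rho(t_0^-).
\end{aligned}
\end{equation}
Its \emph{cycle map} $\xi(0)\mapsto\xi(t_1)$ is a continuous matrix function on $\Pcal$.

\begin{proposition}\label{prop:cycles}
Assume (C1) and (C2). For every sufficiently large $k$, some finite product of $k$-cycle maps has norm at most $1/2$ for all $P\in\Pcal$.
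\end{proposition}
\begin{proof}
Let $\Ecal_k$ be the set of finite products of $k$-cycle maps. Let $\Ecal$ be the set of continuous matrix functions whose uniform distance to $\Ecal_k$ tends to zero as $k\to\infty$. This set is closed under products and uniform limits. It suffices to find an element of $\Ecal$ with norm at most $1/4$ on $\Pcal$. Put
\[
g_j:=(F+\lambda I)^jG,\quad m_j:=hg_j,\quad j\ge0.
\]

\textbf{Step 1:} We show that
\begin{equation}\label{eq:basic}
e^{FT}\in\Ecal,\qquad I+\beta g_jh\in\Ecal
\end{equation}
for all $T\ge0$, $\beta\in\RR$, and $j\ge0$.

Fix $\alpha>0$ and $T>0$. Take $t_0=\alpha/k$, $t_1=t_0+T$, and $\sigma=-1$ before $t_0$. As $k\to\infty$, the state $(\xi,\rho)$ at $t_0^+$ tends to $(\xi(0),\alpha h\xi(0))$. Hence $\Ecal$ contains the map $\xi(0)\mapsto\xi(T)$ obtained by solving the differential equations in \eqref{eq:cycle} from this state, without a jump. These equations are affine in $\sigma$. By the Lie--Trotter formula, the same holds for every continuous $\sigma:[0,T]\to[-1,1]$.

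For a continuous $f$, take $\sigma=f/\alpha$ with $\alpha$ large, and write $\rho=\alpha\tilde\rho$. Then $\tilde\rho(0)=h\xi(0)$ and
\[
\dot\xi=F\xi+fG\tilde\rho,\qquad
\dot{\tilde\rho}=-\lambda\tilde\rho-\alpha^{-2}fh\xi.
\]
Letting $\alpha\to\infty$ gives
\[
e^{FT}\Big(I+\int_0^Te^{-(F+\lambda I)t}Gf(t)\,dt\;h\Big)\in\Ecal.
\]
The choice $f=0$ gives $e^{FT}$. Next, let $f$ be $\beta$ times the $j$th derivative of a smooth probability density supported in $(0,T)$. Integrating by parts $j$ times and letting $T\to0$ proves \eqref{eq:basic}.

\textbf{Step 2:} We now generate gains that depend on $P$. Let $\Lcal$ be the set of continuous matrix functions $X$ with $e^{tX}\in\Ecal$ for all $t\ge0$. If $E_\epsilon\in\Ecal$ and $E_\epsilon=I+\epsilon X+o(\epsilon)$ as $\epsilon\downarrow0$, then $(E_{t/\ell})^\ell\to e^{tX}$, and so $X\in\Lcal$. Applying this to products and commutators of exponentials shows that $\Lcal$ is a closed convex cone, and that $\Lcal\cap(-\Lcal)$ is a Lie algebra. By \eqref{eq:basic} and the identity
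\[
(I+\beta g_jh)(I-\beta g_jh)=I-\beta^2m_jg_jh,
\]
we have
\begin{equation}\label{eq:gens}
F,\ \pm g_jh,\ -m_jg_jh\ \in\ \Lcal.
\end{equation}

Let $\Bcal$ be the uniform closure of the real polynomials in the functions $m_j$. Let $\Gcal$ be the uniform closure of the finite sums $\sum_jf_jg_j$ with $f_j\in\Bcal$. Consider the closed linear space of column functions
\[
\Ycal:=\{Y:\ hY=0,\ \pm Yh\in\Lcal\}.
\]
The bracket identity
\[
[Yh,g_jh]=\big(m_jY-(hY)g_j\big)h
\]
shows that $m_j\Ycal\subset\Ycal$, and hence $\Bcal\Ycal\subset\Ycal$. With $Y=g_i$, it also gives $m_jg_i-m_ig_j\in\Ycal$. Define
\[
\mu:=\sum_{j<q}m_j^2,\qquad Y_0:=\sum_{j<q}m_jg_j.
\]
Taking $\Bcal$-linear combinations and limits yields
\begin{equation}\label{eq:module}
\mu Y-(hY)Y_0\in\Ycal\quad\text{for all }Y\in\Gcal.
\end{equation}

Suppose that $Z$ is a continuous, symmetric, positive definite matrix function with $Zh^\top\in\Gcal$. Put $\phi:=hZh^\top\in\Bcal$. By controllability, $\Gamma:=[g_0\ \cdots\ g_{q-1}]$ is invertible. Thus both $\mu=|h\Gamma|^2$ and $\phi$ are bounded above and below by positive multiples of $|h|^2$. Consequently,
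\[
Y_1:=(\mu/\phi)Zh^\top-Y_0
\]
is continuous and satisfies $|Y_1|\le c\sqrt\phi$. Here and below, terms containing $\mu/\phi$ are set to zero where $h=0$.

For $\epsilon>0$, the Weierstrass theorem gives $(\phi+\epsilon)^{-1}\in\Bcal$. Hence $\phi Y_1/(\phi+\epsilon)\in\Ycal$ by \eqref{eq:module}. This function differs from $Y_1$ by at most $c\sqrt\epsilon$, so $Y_1\in\Ycal$. Since $-Y_0h\in\Lcal$ by \eqref{eq:gens}, we conclude that
\begin{equation}\label{eq:inject}
F-\kappa(\mu/\phi)Zh^\top h\in\Lcal
\end{equation}
for every constant $\kappa\ge0$.

\textbf{Step 3:} We take for $Z$ a least-squares covariance, whose classical infinite gain margin absorbs the factor $\mu/\phi$. Let $\lambda_+$ be $\lambda$ plus a constant such that $\lambda_+\ge1$ on $\Pcal$. Set $F_+:=F+\lambda_+I$, $\varphi(t):=(he^{F_+t}\Gamma)^\top$, and
\[
Z(t):=e^{F_+t}\Gamma\Big(I+\int_0^t\varphi\varphi^\top dt'\Big)^{-1}\Gamma^\top e^{F_+^\top t}.
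\]
By the exponential series, the columns of $e^{F_+t}\Gamma$ lie in $\Gcal$ and the entries of $\varphi(t)$ lie in $\Bcal$. The matrix in parentheses has entries in $\Bcal$ and determinant at least one, so its inverse also has entries in $\Bcal$. Therefore $Z(t)h^\top\in\Gcal$ for each $t$.

Given $T>0$, choose $\kappa$ such that $\kappa\mu\ge\phi(t):=hZ(t)h^\top$ on $[0,T]\times\Pcal$, and consider
\begin{equation}\label{eq:target}
\dot\xi=\big(F-\kappa(\mu/\phi(t))Z(t)h^\top h\big)\xi.
\end{equation}
The coefficient matrix is jointly continuous in $(t,P)$ and lies in $\Lcal$ for each $t$ by \eqref{eq:inject}. The transition matrix over $[0,T]$ is thus a limit of products of exponentials of elements of $\Lcal$, and it belongs to $\Ecal$.

The matrix $M:=Z^{-1}$ satisfies $\dot M=-F_+^\top M-MF_++h^\top h$. Along \eqref{eq:target},
\[
\frac{d}{dt}\big(e^{2\lambda_+t}\xi^\top M\xi\big)
=e^{2\lambda_+t}\Big(1-\frac{2\kappa\mu}{\phi}\Big)(h\xi)^2\le0.
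\]
With $\bar\xi:=e^{-FT}\xi(T)$, this gives
\begin{equation}\label{eq:energy}
|\Gamma^{-1}\bar\xi|^2+\int_0^Te^{2\lambda_+t}(he^{Ft}\bar\xi)^2dt
\le|\Gamma^{-1}\xi(0)|^2.
\end{equation}
By Lemma~\ref{lem:form}(iii) and a finite cover of $\Pcal$, there are $c>0$ and $\epsilon\in(0,1]$ such that each plant has a vector $L$ with $|L|\le c$ and $\|e^{(F-Lh)t}\|\le ce^{-\epsilon t}$. Variation of constants gives
\[
\xi(T)=e^{(F-Lh)T}\bar\xi+\int_0^Te^{(F-Lh)(T-t)}Lhe^{Ft}\bar\xi\,dt.
\]
By \eqref{eq:energy}, $\lambda_+\ge\epsilon$, and the Cauchy--Schwarz inequality,
\[
|\xi(T)|\le c(1+\sqrt T)e^{-\epsilon T}|\xi(0)|,
\]
where $c$ does not depend on $T$ or $\kappa$. For large $T$, the factor is at most $1/4$.
\end{proof}

The next proposition transfers this feedback to the DOB. Only finitely many samples of $S_\gamma$ are involved.

\begin{proposition}\label{prop:interp}
Assume (C1) and (C2). There exist $k>0$, $\epsilon_0>0$, and a positive integer $J$ with the following property. Suppose that $Q$ is fast-stable and that, for some $\theta_0,\theta_1>0$,
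\begin{equation}\label{eq:interp}
\begin{aligned}
|S_\gamma(j\theta_1)+(-1)^j|&\le\epsilon_0,\\
|S_\gamma(\theta_0+j\theta_1)+(-1)^jk|&\le\epsilon_0
\end{aligned}
\end{equation}
for $j=1,\ldots,J$ and all $P\in\Pcal$. Then $Q$ has a two-valued admissible schedule and a smooth admissible schedule.
\end{proposition}
\begin{proof}
Fix $k$ and a finite list of cycles as in Proposition~\ref{prop:cycles}. In \eqref{eq:cycle}, put $v:=\sigma\rho$ and $w:=h\xi+\lambda v$. Then $\dot\rho=-\sigma w$, so each cycle is described by
\begin{equation}\label{eq:volterra}
\dot\xi=F\xi+Gv,\quad v(t)=\int_0^tK(t,t')w(t')\,dt'.
\end{equation}
Here $K(t,t')=-k\sigma(t)\sigma(t')$ if $t'<t_0<t$, and $K(t,t')=-\sigma(t)\sigma(t')$ otherwise.

Write the matrix of \eqref{eq:form} as $\mathsf A_0+\tau^{-1}\mathsf A_1$, where $\mathsf A_1=\diag(0,A_\gamma)$. We call $e^{t\mathsf A_0}$ a \emph{hold} of duration $t$, and $e^{\theta\mathsf A_1}$ a \emph{burst} of size $\theta$.

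Divide each cycle into consecutive intervals $I_1,I_2,\ldots$ of length at most $\eta$ on which $\sigma$ is constant, with $t_0$ as a division point. Choose integers $j_1<j_2<\cdots$ such that $\sigma=(-1)^{j_i}$ on $I_i$. Let $J$ be the largest difference $j_i-j_{i'}$ in any of the cycles. Set $\Theta_i:=j_i\theta_1$ if $I_i$ precedes $t_0$, and $\Theta_i:=\theta_0+j_i\theta_1$ otherwise.

Starting from $z=0$, apply a hold on each $I_i$ and a burst of size $\Theta_{i+1}-\Theta_i>0$ between $I_i$ and $I_{i+1}$. As in \eqref{eq:kernel}, the result is \eqref{eq:volterra} with the kernel
\[
\tilde K(t,t'):=S_\gamma(\Theta_i-\Theta_{i'}),\quad t\in I_i,\ t'\in I_{i'}.
\]
For $i'<i$, \eqref{eq:interp} gives $|\tilde K-K|\le\epsilon_0$. For $i'=i$, we have $\tilde K=-1/\gamma$. Thus, for $\epsilon_0\le1$,
\[
|\tilde K|\le c,\qquad \sup_t\int_0^t|\tilde K-K|\,dt'\le c(\epsilon_0+\eta),
\]
with $c$ independent of $Q$, $\theta_0$, $\theta_1$, $\epsilon_0$, and $\eta$. By Gronwall's inequality for $(\xi,v)$, each cycle map changes by at most $c(\epsilon_0+\eta)$. Fix $\epsilon_0$ and $\eta$ so small that the product $E$ of the modified maps has norm at most $3/4$. This fixes $J$ independently of $Q$.

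Now concatenate the modified cycles, with an extra burst of size $\theta$ before and after each. Since $e^{\theta\mathsf A_1}\to\diag(I,0)$ as $\theta\to\infty$, the full product tends to $\diag(E,0)$. For some finite $\theta$, its norm is therefore at most $7/8$ on $\Pcal$.

Replace each hold by $\tau=1/\epsilon$ for the same duration, and each burst of size $\theta'$ by $\tau=\epsilon$ for a duration $\epsilon\theta'$. The corresponding transition matrices are $e^{t(\mathsf A_0+\epsilon\mathsf A_1)}$ and $e^{\theta'(\epsilon\mathsf A_0+\mathsf A_1)}$. For small $\epsilon$, their product has norm less than one on $\Pcal$. Periodic repetition gives a two-valued admissible schedule by Lemma~\ref{lem:form}(ii). Finally, the transition matrix over one period depends continuously on $1/\tau$ in the $L^1$ norm, so mollifying $1/\tau$ gives a smooth admissible schedule.
\end{proof}

When $\gamma$ is uncertain, \eqref{eq:interp} must hold for a continuum of fast loops, all of which must remain stable. We use the classical fact that a system of small $H_\infty$ norm can have a large step response, in the following form. Norms of transfer functions are taken on the imaginary axis.

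\begin{lemma}\label{lem:spike}
Let finitely many distinct points $\vartheta_i>0$ and numbers $k_i\in\RR$ be given. There are stable real rational functions $\Phi_\ell$ of relative degree at least $\nu+1$ such that
\[
\|\Phi_\ell\|_\infty+\|s\Phi_\ell\|_\infty\to0,\qquad \sup_\ell\|\Phi_\ell\|_1<\infty,
\]
and the impulse response of $\Phi_\ell$ at $\vartheta_i$ tends to $k_i$ as $\ell\to\infty$.
\end{lemma}
\begin{proof}
Take a real $\psi\in C_c^\infty(-1,1)$ with $\psi(0)=1$, and let
\[
\psi_\ell(\theta):=\frac1\ell\sum_{j=\ell+1}^{2\ell}\sum_ik_i\,\psi\big(2^j(\theta-\vartheta_i)\big).
\]
For large $\ell$, we have $\psi_\ell\in C_c^\infty(0,\infty)$ and $\psi_\ell(\vartheta_i)=k_i$. Its Laplace transform $\Psi_\ell$ satisfies
\[
|\Psi_\ell(\ii\omega)|\le\frac c\ell\sum_{j=\ell+1}^{2\ell}\frac{2^{-j}}{1+4^{-j}\omega^2}.
\]
Hence $\|\Psi_\ell\|_1\le c\pi$ and $\|\Psi_\ell\|_\infty\to0$. Also, $\|s\Psi_\ell\|_\infty\le4c/\ell$, because $\sum_{j\in\ZZ}2^{-j}|\omega|/(1+4^{-j}\omega^2)\le4$.

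The function $(1+s)^{\nu+1}\Psi_\ell(s)$ is entire and tends to zero at infinity in $\re s\ge0$. It is therefore a uniform limit there of real polynomials in $(1-s)/(1+s)$. Choose one with error at most $1/\ell$, and divide it by $(1+s)^{\nu+1}$ to obtain $\Phi_\ell$. Then $|\Phi_\ell-\Psi_\ell|\le\ell^{-1}|1+s|^{-2}$ on the imaginary axis. This bound and Fourier inversion give all the claims.
\end{proof}

\begin{theorem}\label{thm:main}
For the loop \eqref{eq:loop} under the assumptions of Section~\ref{sec:problem}, the following are equivalent.
\begin{enumerate}
\item[(i)] Some Q-filter has an admissible schedule.
\item[(ii)] Conditions (C1) and (C2) hold.
\item[(iii)] For every fast-stable Q-filter $Q_0$ and every $\epsilon>0$, there is a fast-stable Q-filter $Q$ with $\|Q-Q_0\|_\infty<\epsilon$ that has a two-valued admissible schedule and a smooth admissible schedule.
\end{enumerate}
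\end{theorem}
\begin{proof}
Since fast-stable filters exist, (iii) implies (i).

Assume (i). At $P=P_\nom$ we have $a=b=N_\nom\chi_\nom$, so Lemma~\ref{lem:form}(i) gives (C1). A common root of $N$ and $D_C$ is a common root of $a$ and $b$, and hence has negative real part. If $N(0)=0$, then \eqref{eq:delta} gives $\delta(0)=b(0)D_Q(0)=0$, so the loop with $\tau\equiv1$ has a nonzero equilibrium. The equilibria of \eqref{eq:loop} do not depend on $\tau$, which contradicts (i). Thus (C2) holds.

Assume (ii), and take $k$, $\epsilon_0$, and $J$ from Proposition~\ref{prop:interp}. Let $S^0_\gamma$ be the function $S_\gamma$ of the filter $Q_0$. Choose $\theta_0$ such that $|S_\gamma^0|\le\epsilon_0/2$ on $[\theta_0,\infty)$ for all $P$, and let $\theta_1:=2\theta_0$. The $2J$ sample points in \eqref{eq:interp} are then distinct. Apply Lemma~\ref{lem:spike} to them with the target values $-(-1)^j$ and $-(-1)^jk$, and set
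\[
Q_\ell:=Q_0+s\Phi_\ell.
\]
Each $Q_\ell$ is a Q-filter, and $\|Q_\ell-Q_0\|_\infty\to0$. The function $1+(\gamma-1)Q_0$ is bounded away from zero on $\re s\ge0$, uniformly in $P$. Hence $Q_\ell$ is fast-stable for large $\ell$.

Let $S^\ell_\gamma$ correspond to $Q_\ell$. The Laplace transform of $S_\gamma^\ell-S_\gamma^0$ is $\Phi_\ell U_\ell$, where
\[
U_\ell:=\frac1{(1+(\gamma-1)Q_0)(1+(\gamma-1)Q_\ell)}.
\]
On the imaginary axis, $|U_\ell-1|\le c(|Q_0|+|s\Phi_\ell|)$. Therefore
\begin{align*}
\|\Phi_\ell(U_\ell-1)\|_1\le{}&c\,(\|\Phi_\ell\|_1\|\Phi_\ell\|_\infty)^{1/2}\|Q_0\|_2\\
&+c\,\|\Phi_\ell\|_1\|s\Phi_\ell\|_\infty\to0.
\end{align*}
By Fourier inversion, $S_\gamma^\ell-S_\gamma^0$ tends to the target value at each sample point, uniformly in $P$. Thus $Q_\ell$ satisfies \eqref{eq:interp} for large $\ell$, and Proposition~\ref{prop:interp} gives (iii).
\end{proof}

\begin{remark}
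Under an admissible schedule, constant inputs $r$ and $d$ drive \eqref{eq:loop} to an equilibrium that does not depend on $\tau$. There $\hat d=e$, that is, $P_\nom^{-1}y=C(r-y)$. Hence constant disturbances are still rejected exactly. On the other hand, Theorem~\ref{thm:main} is an existence result for the realization \eqref{eq:loop}. It gives no bound on the filter order, the ratio of the two bandwidths, the number of switches, the transients, or the noise sensitivity.
\end{remark}

\subsection{Least Filter Order for a Known High-Frequency Gain}

The following small-gain estimate limits what scheduling can achieve with a given filter.

\begin{lemma}\label{lem:limit}
Let $Q$ be fast-stable and fix $P\in\Pcal$. Suppose that $b$ has no root on a line $\re s=\varsigma>0$ and at least one root to its right. Let
\[
V:=\sup_{\re s=\varsigma}\Big|\gamma s\,\frac{\bar a(s)-\bar b(s)}{\bar b(s)}\Big|.
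\]
If $|S_\gamma(\theta)|\le c_1e^{-c_2\theta}$ for all $\theta\ge0$, where $c_2\ge0$, then every admissible schedule satisfies
\begin{equation}\label{eq:limit}
c_1V\ge\varsigma+\frac{c_2}{\sup\tau}.
\end{equation}
\end{lemma}
\begin{proof}
Let $T$ be a period of the schedule. In \eqref{eq:form}, replace $v=C_Qz$ by $v=\epsilon C_Qz$ with $\epsilon\in[0,1]$. The spectral radius of the monodromy matrix exceeds $e^{\varsigma T}$ at $\epsilon=0$ and is less than one at $\epsilon=1$. For some $\epsilon$, there is therefore a nonzero complex solution equal to $e^{(\varsigma+\ii\omega)t}$ times a $T$-periodic function.

Let $\|f\|$ be the $L^2(0,T)$ norm of $e^{-\varsigma t}f(t)$. Since $w=H\dot\xi$, Parseval's identity gives $\|w\|\le V\|v\|$. Since $z(t)\to0$ as $t\to-\infty$,
\[
z(t)=\int_{-\infty}^te^{A_\gamma(\Theta(t)-\Theta(t'))}A_\gamma^{-1}B_Qw(t')\,dt'.
\]
Here $\Theta(t)-\Theta(t')\ge(t-t')/\sup\tau$, so Young's inequality gives
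\[
\|v\|\le\frac{c_1\|w\|}{\varsigma+c_2/\sup\tau}.
\]
If $v=0$, then $\xi=0$ because $F$ has no eigenvalue on the line, and then $z=0$. Hence $v\ne0$, and \eqref{eq:limit} follows.
\end{proof}

\begin{remark}
Fix a fast-stable filter, and suppose that some plant has a zero with $\re s>0$. Then \eqref{eq:limit} with $c_2>0$ bounds $\sup\tau$ away from zero. The minimum-phase restriction of \citet{ShimJo09} thus persists for schedules that stay at a sufficiently high bandwidth.
\end{remark}

\begin{theorem}\label{thm:order}
Let $l^\star(\nu):=\nu+1$ for $\nu\le3$ and $l^\star(\nu):=\nu$ for $\nu\ge4$.
\begin{enumerate}
\item[(i)] If (C1) and (C2) hold and $\gamma\equiv1$ on $\Pcal$, then some Q-filter of order $l^\star(\nu)$ has a two-valued admissible schedule and a smooth admissible schedule.
\item[(ii)] For each $\nu$, there are data satisfying these hypotheses for which no Q-filter of lower order has an admissible schedule.
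\end{enumerate}
\end{theorem}
\begin{proof}
(i) Every Q-filter is fast-stable, so it suffices to meet \eqref{eq:interp}. For any $\nu$ and small $\zeta>0$, the filter
\begin{equation}\label{eq:Qres}
Q(s)=\frac{ks+1}{(s^2+\zeta s+1)(\zeta s+1)^{\nu-1}}
\end{equation}
has order $\nu+1$. As $\zeta\downarrow0$, each factor $1/(\zeta s+1)$ acts as an approximate identity, and $S_1(\theta)\to k\sin\theta-\cos\theta$ locally uniformly. Hence \eqref{eq:interp} holds for small $\zeta$ with $\theta_0=3\pi/2$ and $\theta_1=\pi$.

For $\nu\ge4$, take an odd integer $\omega_1\ge6k$, let $\omega_2:=\omega_1+2$, and consider the filter
\[
Q(s)=\frac1{(\zeta s+1)^{\nu-4}}\prod_{i=1}^2\frac{\omega_i^2}{s^2+\zeta s+\omega_i^2}
\]
of order $\nu$. As $\zeta\downarrow0$, $S_1$ converges locally uniformly to
\[
S(\theta):=\frac{\omega_1^2\cos\omega_2\theta-\omega_2^2\cos\omega_1\theta}{\omega_2^2-\omega_1^2}.
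\]
We have $S(0)=-1$ and $S(\theta+\pi)=-S(\theta)$. The root mean square of $S$ exceeds $\omega_1/6\ge k$, so $S(\theta_0)=-k$ for some $\theta_0>0$. Again \eqref{eq:interp} holds for small $\zeta$ with $\theta_1=\pi$.

(ii) Every Q-filter has order at least $\nu$, which settles the case $\nu\ge4$. Let $\nu\le3$. A Q-filter of order $\nu$ has a constant numerator, and we claim that $|S_1|\le1$. This is clear for $\nu=1$. For $Q=a_0/(s^2+a_1s+a_0)$, the energy $a_0S_1^2+\dot S_1^2$ starts at $a_0$ and is nonincreasing. For $\nu=3$, the filter is a product of these two types. Its step response is the convolution of a function with values in $[0,2]$ and a probability density, which proves the claim.

Consider the interval family
\[
P(s)=\frac{s^2+\beta s+1}{s^\nu(s^2+\alpha s+1+\epsilon)},\quad\alpha,\beta\in[-1,1],
\]
where $\epsilon>0$ and the nominal values are $\alpha=\beta=1$. The zeros have modulus $1$ and the nonzero poles have modulus $\sqrt{1+\epsilon}$, so every member is coprime. For $\nu=1,2,3$, respectively, let $C$ be
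\[
1,\qquad\frac{3s+1}{s+3},\qquad\frac{10s^2+5s+1}{s^2+5s+10}.
\]
Then $\gamma\equiv1$ and (C2) holds. Since
\[
\chi_\nom=(s^2+s+1)(s+1)^{2\nu-1}+\epsilon s^\nu D_C,
\]
(C1) holds for small $\epsilon$. The member $\alpha=\beta=-1$ has zeros with real part $1/2$, and for it
\[
s\,\frac{\bar a-\bar b}{\bar b}=\frac{2\epsilon s^{\nu+2}D_C}{(s^2-s+1)\chi_\nom}.
\]
With $\varsigma=1/4$, we thus have $V=O(\epsilon)$. Lemma~\ref{lem:limit} with $c_1=1$ and $c_2=0$ requires $V\ge1/4$. For small $\epsilon$, no filter of order $\nu$ has an admissible schedule.
\end{proof}

\section{Illustrative Example}\label{sec:ex}

Let
\[
C(s)=4,\quad P_\beta(s)=\frac{s^2+\beta s+1}{(s-1)^3},\quad\beta\in[-\tfrac32,\tfrac32],
\]
with $P_\nom=P_1$. We first show, by a conformal mapping argument in the manner of \citet{KT85}, that no linear time-invariant controller stabilizes this family. Suppose that there are real polynomials $p_D$ and $p_N$ such that
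\[
\delta_\beta:=(s-1)^3p_D+(s^2+\beta s+1)p_N
\]
is Hurwitz for all $|\beta|\le3/2$. Then $f:=sp_N/\delta_0$ is analytic in $\re s>0$. Since $\delta_\beta=\delta_0(1+\beta f)$, it takes no real value of modulus at least $2/3$ there. Hence the principal root
\[
W:=\sqrt{(2+3f)/(2-3f)}
\]
is analytic and has positive real part. In the disc variable $\zeta=(s-1)/(s+1)$,
\[
f=\frac{s}{s^2+1}+O\big((s-1)^3\big)=\frac12-\zeta^2+O(\zeta^3),
\]
and therefore $W/\sqrt7=1-\tfrac{24}{7}\zeta^2+O(\zeta^3)$. By Carath\'eodory's inequality, an analytic function on the unit disc with positive real part and value one at the origin has Taylor coefficients of modulus at most two. This is a contradiction. The polynomial \eqref{eq:delta} has the form $\delta_\beta$, so $\Rcal=\emptyset$ for every Q-filter of every order.

On the other hand, $N_\nom=s^2+s+1$ and $\chi_\nom=s^3+s^2+7s+3$ are Hurwitz, $D_C=1$, $N(0)=1$, and $\gamma\equiv1$. By Theorem~\ref{thm:order} and \eqref{eq:Qres}, the second-order filter
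\[
Q(s)=\frac{ks+1}{s^2+\zeta s+1},
\]
with $k$ sufficiently large and then the damping $\zeta>0$ sufficiently small, has a two-valued admissible schedule. Neither of its two time constants is admissible, but alternating between them stabilizes the whole family.

\end{document}
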